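\documentclass[11pt]{article}

\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}

\newcommand{\aBL}{\textsc{Balance-Load}}
\newcommand{\aDP}{\textsc{De\-ter\-min\-is\-tic-Per\-mu\-ta\-tions}}
\newcommand{\DA}{\textit{Do-All}}
\newcommand{\cO}{{\mathcal O}}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{fact}{Fact}

\begin{document}

\title{Doing-it-All by Flooding and Permutations:\\ The Cost of Large Girth}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In the \DA\ problem, $p$ synchronous crash-prone processors have to perform $t$ tasks.
Chlebus, G\c{a}sieniec, Kowalski, and Schwarzmann solve it with work $\cO(t+p\log^2p)$ by flooding lists of outstanding tasks over a power of a Ramanujan graph, with each processor selecting tasks by a fixed permutation.
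We determine how far this design can be improved when $t\ge p$ and up to $cp$ processors crash, for a known constant $0<c<1$.
On their overlay, and on any constant power of a bounded-degree graph of logarithmic girth, \emph{every} choice of permutations requires work $\Omega(t+p\log^2p/\log\log p)$.
This remains true if each processor may switch adaptively among polylogarithmically many permutations.
The bound is attained on their overlay by a nonconstructive deterministic algorithm.
The loss is due to girth and not to sparsity: for each $\varepsilon>0$ there exist a constant-degree overlay and permutations for which work plus communication is $\cO(t+p\log^{1+\varepsilon}p)$.
We also show that the constructive algorithm of the same authors, when instantiated for $p-1$ crashes, can be forced to perform work $\Omega(t+p^{3/2})$.
For $t=p$, this matches its analysis up to a polylogarithmic factor.
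\end{abstract}

\section{Introduction}

The \DA\ problem, introduced by Dwork et al.~\cite{DHW98}, asks $p$ processors to perform $t$ independent and idempotent tasks while an adversary crashes some of the processors.
We study it in synchronous message-passing systems.
The \emph{work} of an algorithm counts all steps available to non-crashed processors until termination~\cite{KS92}, and its \emph{effort} is the work plus the number of point-to-point messages.

Chlebus, G\c{a}sieniec, Kowalski, and Schwarzmann~\cite{CGKS17} proposed a simple way to keep both costs low.
Each processor holds a list of the tasks it believes to be outstanding.
It repeatedly performs a task from the list and exchanges lists with its neighbors in an overlay graph.
Two things are left to the designer: the overlay, and the rule for selecting a task.
In~\cite{CGKS17} the overlay is a power of a Ramanujan graph of Lubotzky et al.~\cite{LPS88}, and two deterministic rules are analyzed.
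Algorithm \aDP\ selects tasks by private permutations and has work $\cO(t+p\log^2p)$.
Algorithm \aBL\ selects them by rank and has work $\cO((p\log p)^{3/2})$ for $t=p$.

Both bounds exceed the general lower bound $\Omega(t+p\log p/\log\log p)$ of~\cite{CK04,GRS04}.
The excess could come from the analysis, from the selection rule, or from the overlay.
The overlay seems an unlikely cause, because Ramanujan graphs have asymptotically optimal spectral expansion.
The permutations seem a likelier one, because they are drawn independently, while neighbors could be given permutations that divide the tasks among them.
We show that better permutations and a better analysis together gain a factor of $\log\log p$ and no more, whereas changing the overlay as well gains almost a factor of $\log p$.

\paragraph{Our results.}
We call algorithms of the above form \emph{flooding algorithms}.
A selection rule has \emph{width}~$w$ if each processor has $w$ fixed permutations and always selects one of the first $w$ tasks of its list in one of these orders.
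The choice among these candidates may be made in any way.
In items I--III, the adversary crashes at most $cp$ processors, for a known constant $0<c<1$.

\begin{itemize}
\item[\sf I.]
Let the overlay be contained in a constant power of a bounded-degree graph of girth $\Omega(\log p)$, and let $t\ge p$.
Then every flooding algorithm with a rule of width $w$ has work
\[
\Omega\Bigl(t+\frac{p\log^2p}{\log(w\log p)}\Bigr)
\]
(Section~\ref{sec:lower}).
In particular, \aDP\ has work $\Omega(t+p\log^2p/\log\log p)$ for all choices of permutations.

\item[\sf II.]
On the overlay of~\cite{CGKS17}, there exists a deterministic flooding algorithm with one permutation of the tasks per processor and effort $\cO(t+p\log^2p/\log\log p)$ (Section~\ref{sec:upper}).
So the bound in item~I is tight on this overlay for every polylogarithmic width.

\item[\sf III.]
For each constant $\varepsilon>0$, there exist a constant-degree overlay and a deterministic flooding algorithm on it, again with one permutation of the tasks per processor, with effort $\cO(t+p\log^{1+\varepsilon}p)$ (Section~\ref{sec:upper}).
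For $t\ge p$, every flooding algorithm on a constant-degree overlay has work $\Omega(t+p\log p)$.

\item[\sf IV.]
Algorithm \aBL, instantiated for $p-1$ crashes, has work $\Omega(t+p^{3/2})$ for $t\ge p$ (Section~\ref{sec:balance}).
\end{itemize}

The algorithms in items II and III are nonconstructive, as is \aDP.
They terminate by a timed variant of its closing procedure.

The main result is item~I.
Its difficulty is that nearby processors communicate quickly, so they might share tasks perfectly long before information crosses the overlay.
We show that random initial crashes destroy such cooperation for nearly all tasks at once, however the permutations are correlated.
For a typical task, the processors that are about to perform it are split into groups of polylogarithmic size that cannot reach one another for $\Omega(\log p)$ rounds.
The overlay in item~III resists this attack because it contains expanders on several scales.

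\begin{table}[t]
\centering\small
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{|c|l|l|}
\hline
Paper & Bound & Remarks\\
\hline\hline
\cite{CK04,GRS04} & work $\Omega(t+p\log p/\log\log p)$ & any algorithm\\
\hline
\cite{CGKS17} & effort $\cO(t+p\log^2p)$ & deterministic, Ramanujan overlay\\
\hline
\cite{CGKS08} & effort $\cO(t+p\log^2p/\log\log p)$ & in expectation, Ramanujan overlay\\
\hline
This paper & work $\Omega(t+p\log^2p/\log\log p)$ & flooding, polylog width, Ramanujan overlay\\
\hline
This paper & effort $\cO(t+p\log^2p/\log\log p)$ & deterministic, Ramanujan overlay\\
\hline
This paper & effort $\cO(t+p\log^{1+\varepsilon}p)$ & deterministic, constant-degree overlay\\
\hline
\end{tabular}
\caption{\label{tab:summary}
Bounds for $t\ge p$ and an adaptive adversary that crashes at most $cp$ processors.
The deterministic algorithms are nonconstructive.}
\end{table}

\paragraph{Previous and related work.}
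Table~\ref{tab:summary} lists the closest results.
Chlebus et al.~\cite{CGKS08} obtained the bound of item~II in expectation, with a randomized rule.
Georgiou et al.~\cite{GKS05} obtained effort $\cO(t+p^{1+\varepsilon})$ for any number of crashes, which improved the bound $\cO(t+p^{1.77})$ of~\cite{CGKS17}.
Recently, Fischer and Gelles~\cite{FG26} showed how to perform all tasks deterministically in $\cO(\lceil t/p\rceil\log p)$ rounds with $cp$ crashes.
Their algorithm runs in the congested clique, where all pairs of processors may exchange short messages in every round.
We know of no published effort bound against an adaptive adversary with $cp$ crashes that is as low as that of item~III.

Our adversary protects a shrinking set of tasks, an idea that goes back to Kanellakis and Shvartsman~\cite{KS92}.
Kowalski and Shvartsman~\cite{KS05} proved a lower bound $\Omega(t+pd\log_dp)$ for asynchronous processors whose messages can be delayed by $d$ steps.
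For $d=\log p$ it has the same form as ours.
Their adversary can hold back every message, while ours cannot delay any message between two live neighbors.
Scheduling by permutations was studied in shared memory by Anderson and Woll~\cite{AW97}.

Exposing random faults in two rounds is the standard sprinkling technique; Alon et al.~\cite{ABS04} use it for percolation on expanders of large girth.
Large sets of small diameter in faulty expanders were found by Upfal~\cite{Upfal94}, and our Lemma~\ref{lem:core} is a version of a lemma of Chlebus et al.~\cite{CKS04}.
Assigning tasks through dispersers or random covering families, one for each estimate of the number of remaining tasks, appears in~\cite{CK05,FG26}.
We assign such sets to whole blocks of processors, recursively, and encode the result in fixed permutations.
Networks built on several scales are also used for almost-everywhere reliable transmission; see Bafna and Minzer~\cite{BM25}.

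\paragraph{Document structure.}
Section~\ref{sec:model} defines flooding algorithms, and Section~\ref{sec:graphs} collects the properties of graphs that we need.
Section~\ref{sec:lower} proves the main lower bound, and Section~\ref{sec:upper} the two upper bounds.
Section~\ref{sec:balance} deals with \aBL.
Open problems are in Section~\ref{sec:conclusion}.

\section{Models and Technical Preliminaries}
\label{sec:model}

We use the model of~\cite{CGKS17}.
Processors are numbered $1,\ldots,p$ and tasks $1,\ldots,t$.
The system is synchronous, a task takes one round, and any processor can send a message of any size to any other.
We write $\lg$ for the binary logarithm.
Throughout, $p$ is sufficiently large in terms of the quantities declared to be constants.

\paragraph{Failures and correctness.}
The adversary is adaptive, and it is \emph{$f$-bounded} if it crashes at most $f$ processors.
When a processor crashes during a multicast, the adversary chooses which recipients get the message.
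An algorithm solves \DA\ if, whenever some processor survives, all tasks are performed and all non-crashed processors halt.
Work is always at least~$t$.
Against a $cp$-bounded adversary, for a constant $c<1$, work is proportional to $p$ times the running time.

\paragraph{Flooding.}
Let $G$ be a graph on the processors, called the \emph{overlay}.
Each processor has a list, which initially contains all tasks.
A \emph{phase} of flooding consists of three rounds, in which a processor
\begin{enumerate}
\item intersects its list with the lists sent to it in the previous phase;
\item selects a task from its list, if there is one, performs it, and deletes it;
\item sends its list to its neighbors in $G$.
\end{enumerate}
A \emph{flooding algorithm on $G$} is one in which all live processors execute such phases at least until some list becomes empty.
Messages may carry other data as well, and messages to crashed processors may be omitted.
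The generic algorithm of~\cite{CGKS17} is a flooding algorithm, since no processor leaves its main procedure before some list of tasks is empty; see the proof of Proposition~1 there.

\begin{definition}
A selection rule has \textbf{width $w$} if each processor $v$ has a set $\Pi_v$ of at most $w$ permutations of the tasks, fixed before the first phase, such that each task selected by $v$ is among the first $w$ items of its current list in some order $\pi\in\Pi_v$.
A rule of width $1$ is a \textbf{permutation rule}.
\end{definition}

The choice of $\pi$ and of the item may depend on the entire history and on random bits.
The sets $\Pi_v$ may also be random, since an adaptive adversary sees them once they are drawn.

\paragraph{Runs.}
Let $Y$ be a set of tasks, and let each node of a graph $G'$ have an order on $Y$.
For a set $W$ of nodes, the \emph{run of $W$} is flooding without crashes on the induced subgraph $G'[W]$, with all lists initially equal to $Y$, and with each node selecting the first item of its list.

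\begin{lemma}
\label{lem:monotone}
Consider flooding on $G$ with a permutation rule.
Let $G'\subseteq G$, let $W$ be a set of nodes of $G'$ that do not crash, and let $Y$ be a set of tasks.
Suppose that after phase $s\ge0$, in the list of each $v\in W$, the tasks from $Y$ precede all the others.
Then, for $\tau\ge0$, each task of $Y$ that is on the list of $v\in W$ after phase $s+\tau$ is also on its list after $\tau$ phases of the run of $W$ on $G'$, with the orders restricted to $Y$.
\end{lemma}

\begin{proof}
Lists only shrink, so as long as $v$ has a task from $Y$, it selects the first such task.
We use induction on $\tau$, where the case $\tau=0$ is trivial.
Intersecting the lists preserves the claimed inclusions, and additional messages can only remove more tasks.
Selecting preserves them too, because $A\subseteq B$ implies $A\setminus\{\min A\}\subseteq B\setminus\{\min B\}$ for nonempty subsets of a linear order.
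\end{proof}

\section{Graphs and Communication}
\label{sec:graphs}

The power $L^\ell$ of a graph $L$ joins the nodes whose distance in $L$ is at most $\ell$.
If $L$ has maximum degree at most $d$, where $d\ge2$, then a ball of radius $r$ in $L$ has at most $d^{r+1}$ nodes.
A graph is an \emph{$a$-expander}, for a real $a>0$, if any two disjoint sets of at least $a$ nodes each are joined by an edge.

\paragraph{The Ramanujan overlay.}
The overlay used in~\cite{CGKS17} for $f$ crashes is $G(p,f)=L(p)^\ell$, where $L(p)$ is a $74$-regular graph from~\cite{LPS88} and $\ell$ depends on $p/(p-f)$.
Whenever we refer to $G(p,f)$, we assume, as in~\cite{CGKS17}, that $p$ is the number of nodes of such a graph.

\begin{fact}[\cite{LPS88}; \cite{CGKS17}, Section~3 and Lemma~3]
\label{fact:overlay}
Graph $L(p)$ has girth $\Omega(\log p)$.
If $f\le cp$ for a constant $c<1$, then $\ell=\cO(1)$.
For every $f<p$, graph $G(p,f)$ is a $\frac{p-f}{7}$-expander.
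\end{fact}

In particular, $G(p,p-1)$ is the complete graph.

\paragraph{What expansion provides.}
The next two lemmas are essentially known, and we include their short proofs.

\begin{lemma}
\label{lem:expander}
For $0<\beta<1$ and every $N$, there is a $\beta N$-expander on $N$ nodes of maximum degree at most $2\lceil2/\beta^2\rceil$.
\end{lemma}

\begin{proof}
Take $\lceil2/\beta^2\rceil$ independent random permutations of the nodes and join each node to its images, ignoring loops.
Let $A$ and $B$ be disjoint sets of at least $\beta N$ nodes each.
One permutation maps no node of $A$ into $B$ with probability at most $(1-\beta)^{\beta N}\le e^{-\beta^2N}$.
So some pair of sets is not joined with probability at most $4^Ne^{-2N}<1$.
\end{proof}

\begin{lemma}
\label{lem:core}
Let $G$ be an $a$-expander on $N$ nodes, and let $W$ be a set of at least $3a$ nodes.
There is $C\subseteq W$ with $|C|>|W|-a$ such that any two nodes of $C$ are at distance at most $2\lceil\lg N\rceil+1$ in $G[W]$.
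\end{lemma}

\begin{proof}
All distances refer to $G[W]$.
Let $C$ consist of the nodes whose ball of radius $\lceil\lg N\rceil$ has at least $a$ nodes.
Two such balls intersect or are joined by an edge, which gives the bound on distances.

Suppose that at least $a$ nodes are within distance $i$ of a set $Z\subseteq W$.
By expansion, more than $|W|-a\ge2a$ nodes are within distance $i+1$ of $Z$.
So if $Z$ is split into two parts of size at most $\lceil|Z|/2\rceil$, then at least $a$ nodes are within distance $i+1$ of one part.
If $|W\setminus C|\ge a$, we may start with $Z=W\setminus C$ and $i=0$, and repeat this step $\lceil\lg N\rceil$ times.
We arrive at a single node of $W\setminus C$ that satisfies the definition of $C$, a contradiction.
\end{proof}

\paragraph{What girth takes away.}
Let $L$ have maximum degree at most $d$, where $d\ge2$, and girth greater than $2R$, for an integer $R\ge1$.
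Call a path \emph{short} if it has at most $R$ edges.
Any two nodes are joined by at most one short path.

We \emph{mark} nodes in two independent rounds, in each of which every node is marked independently with probability $\theta$.
Given a set $P$ of nodes, call two of its members \emph{linked} if they are joined in $L$ by a short path without marked nodes.
This path need not lie in $P$.
The \emph{cells} of $P$ are the classes of the equivalence relation on $P$ generated by the links.

\begin{lemma}
\label{lem:cells}
For every set $P$ and all integers $h,j\ge1$, the expected number of members of $P$ in cells of size greater than $j$ is at most
\[
|P|\cdot\Bigl((R+1)^2|P|^4(1-\theta)^{R+1}+\frac{R\,d^{h+1}}{j}+(1-\theta)^h\Bigr)\ .
\]
\end{lemma}

\begin{proof}
Let $S$ be the union of all short paths between members of $P$, including the paths of length zero.
This subgraph has at most $(R+1)|P|^2$ nodes.
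A path with exactly $R$ edges is determined by its ends, so $S$ contains at most $(R+1)^2|P|^4$ such paths.
Let $S'$ be obtained from $S$ by deleting the nodes marked in the first round.
The probability that $S'$ contains a path with $R$ edges is at most the first term in the parentheses.

Fix an outcome of the first round for which there is no such path.
Then $S'$ is a forest, because every cycle of $L$ contains a path with $R$ edges.
Root its trees arbitrarily, and count each node among its own ancestors and descendants.
Every node has at most $R$ ancestors.
Call a node \emph{big} if more than $j$ of its descendants are in $P$.
There are at most $R|P|/j$ big nodes, so at most $R\,d^{h+1}|P|/j$ members of $P$ are within distance $h$ of a big node.
This gives the second term.

Let $v$ be any other member of $P$.
If $v$ is marked, then its cell is $\{v\}$.
So suppose that $v$ is in $S'$, and note that every linking path lies in $S'$.
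If $v$ has fewer than $h$ ancestors, then the root of its tree is not big, and the cell of $v$ has size at most $j$.
Otherwise consider the $h$ lowest ancestors of $v$, none of which is big.
With probability $1-(1-\theta)^h$, one of them is marked in the second round.
The cell of $v$ then consists of descendants of this node, so its size is at most $j$.
\end{proof}

\section{A Lower Bound for Overlays of Large Girth}
\label{sec:lower}

Fix constants $0<c<1$ and $0<\gamma\le1$, and constant integers $d\ge2$ and $\ell\ge1$.
Let $L$ be a graph on the processors, of maximum degree at most $d$ and girth greater than $2\gamma\lg p$.
We consider a flooding algorithm on a subgraph of $L^\ell$, with a rule of width $w$ and with $t\ge p$ tasks.
Define
\[
\theta=\frac{c}{4d^{\ell+1}}\ ,\qquad
\kappa=\frac{\theta\gamma}{24}\ ,\qquad
R=\lfloor\gamma\lg p\rfloor\ ,\qquad
T=\Bigl\lfloor\frac{\kappa\lg p}{2\ell\lg d}\Bigr\rfloor\ ,\qquad
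\Lambda=w\lceil\lg p\rceil\ .
\]
An \emph{epoch} consists of $T$ consecutive phases, and epochs are numbered from $0$.
Observe that $T=\Theta(\log p)$, $\ell T\le R$, and $d^{\ell T}\le p^{\kappa/2}$.

\begin{lemma}
\label{lem:local}
Suppose that no task of a set $X$ is performed before some epoch.
Then at most $d\,p^{\kappa/2}\lg p$ tasks of $X$ are missing from any one list during this epoch.
\end{lemma}

\begin{proof}
A task of $X$ that is missing from the list of $v$ was performed during the epoch within $T$ overlay edges of $v$.
There are at most $d^{\ell T+1}$ processors in this range, and each performs at most $T\le\lg p$ tasks in the epoch.
\end{proof}

In particular, no list becomes empty in epoch $0$.
This uses neither girth nor width, so every flooding algorithm on a constant-degree overlay has work $\Omega(t+p\log p)$ when $t\ge p$.
It also proves the bound we are after when $\Lambda>p^\kappa$.
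From now on we assume $\Lambda\le p^\kappa$, and we set
\[
h=\lceil\theta^{-1}\ln(3\Lambda^3)\rceil\ ,\qquad
j=3R\,d^{h+1}\Lambda^3\ ,\qquad
m=2j\Lambda^3\ ,\qquad
\delta=\frac1{m\Lambda^3}\ .
\]
Then $m\ge2w$ and $\lg(1/\delta)=\cO(\log\Lambda)$.

Mark the nodes of $L$ as in Section~\ref{sec:graphs}.
Call a member of a set $P$ \emph{crowded in $P$} if its cell has size greater than $j$.
If $|P|\le p^{4\kappa}$, then the first term in Lemma~\ref{lem:cells} is at most $(R+1)^2p^{16\kappa}p^{-24\kappa}\le\Lambda^{-3}/3$.
Each of the other two is at most $\Lambda^{-3}/3$ by the choice of $h$ and~$j$.
Hence
\begin{equation}
\label{eqn:crowded}
\mathbb E\,[\text{number of members crowded in }P]\le|P|/\Lambda^3
\qquad\text{if }|P|\le p^{4\kappa}\ .
\end{equation}

\paragraph{Protected tasks.}
Let $K$ be the number of integers $i\ge0$ with $\delta^i\ge p^{-\kappa}$.
Then $K=\Omega(\log p/\log\Lambda)$ and $K\le\lg p$.
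We define sets of tasks $X_0\supseteq\cdots\supseteq X_K$ with $|X_i|=\lfloor\delta^ip\rfloor$.
The adversary will keep the tasks of $X_i$ unperformed until epoch $i$ begins.

Let $X_0$ be any set of $p$ tasks, and suppose that $X_i$ is defined, where $i<K$.
For a processor $v$ and $\pi\in\Pi_v$, let $B_i(v,\pi)$ consist of the first $\lfloor p^\kappa\rfloor$ tasks of $X_i$ in the order $\pi$.
A task of $X_i$ is \emph{light} if it occurs in these sets for at most $p^{4\kappa}$ processors.
The sets have total size at most $p^{1+2\kappa}$, so all but at most $p^{1-2\kappa}$ tasks of $X_i$ are light.
Since $\delta^ip\ge p^{1-\kappa}$, there are at least $\delta^ip/2$ light tasks.
Let $X_{i+1}$ be a uniformly random set of $\lfloor\delta^{i+1}p\rfloor$ light tasks, chosen independently of the marks.
Given $X_i$, it contains any particular task with probability at most $2\delta$.

Let $A_i(v,\pi)$ consist of the first $m$ light tasks of $B_i(v,\pi)$ in the order $\pi$, or of all of them if there are fewer.
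For a light task $y$, let
\[
P_i(y)=\{v:\ y\in A_i(v,\pi)\text{ for some }\pi\in\Pi_v\}\ .
\]
These sets are independent of the marks, and they satisfy
\begin{equation}
\label{eqn:sizes}
|P_i(y)|\le p^{4\kappa}\qquad\text{and}\qquad\sum_y|P_i(y)|\le pwm\ .
\end{equation}

\paragraph{The adversary.}
Given the marks and the sets $X_i$, the adversary acts as follows.
\begin{itemize}
\item[(a)]
Before the first phase, it crashes all processors within distance $\ell$ in $L$ of a marked node.
\item[(b)]
At the start of epoch $i<K$, it crashes each $v$ for which some set $A_i(v,\pi)$ intersects $X_{i+1}$.
\item[(c)]
In each phase of epoch $i<K$, after lists are intersected and before tasks are selected, it crashes each $v$ whose list is missing at least $m/2$ tasks of some set $A_i(v,\pi)$.
\end{itemize}

\begin{lemma}
\label{lem:protected}
For $i<K$, no task of $X_i$ is performed before epoch $i$.
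During epoch $i$, a light task $y\in X_i$ is performed only by processors in $P_i(y)$.
\end{lemma}

\begin{proof}
The first statement is trivial for $i=0$.
Assume it for $i$, and let $v$ perform a light task $y\in X_i$ in epoch $i$.
For some $\pi\in\Pi_v$, fewer than $w$ items of the list of $v$ precede $y$.
By Lemma~\ref{lem:local}, the position of $y$ in $X_i$ ordered by $\pi$ is at most $w+d\,p^{\kappa/2}\lg p$.
This is at most $\lfloor p^\kappa\rfloor$, because $w\le p^\kappa/\lg p$.
So $y\in B_i(v,\pi)$.

Suppose that $y\notin A_i(v,\pi)$.
Then $A_i(v,\pi)$ has $m$ tasks and all of them precede $y$.
More than $m-w\ge m/2$ of them are missing from the list, so $v$ was crashed by (c) before selecting $y$.
This contradiction proves the second statement.
By (b), no task of $X_{i+1}$ is then performed in epoch $i$, which is the first statement for $i+1$.
\end{proof}

\begin{lemma}
\label{lem:budget}
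The marks and the sets $X_i$ can be fixed so that the adversary crashes at most $cp$ processors in every execution.
\end{lemma}

\begin{proof}
We bound the number of crashes by a quantity that depends only on the marks and the sets $X_i$, and show that its expectation is at most $cp$.

The expected number of processors that satisfy the condition in (a) is at most $2\theta d^{\ell+1}p=cp/2$.
For each $i$, the expected number that satisfy the condition in (b) is at most $p\cdot wm\cdot2\delta\le2p/\Lambda^2$.

Consider (c) in epoch $i$.
Call a pair $(v,y)$ \emph{informed} if $y\in X_i$ is light, $v\in P_i(y)$, and $y$ leaves the list of $v$ during the epoch.
Each processor crashed by (c) occurs in at least $m/2$ informed pairs.

Let $(v,y)$ be informed.
By Lemma~\ref{lem:protected}, some $x\in P_i(y)$ performed $y$ during the epoch, and this information reached $v$ along at most $T$ overlay edges, through processors not crashed by (a).
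Replace each of these edges by a path of length at most $\ell$ in $L$.
The resulting walk from $x$ to $v$ has length at most $\ell T\le R$.
Each of its nodes is within distance $\ell$ of a processor that survived (a), so it is unmarked.
Hence $x$ and $v$ are in the same cell of $P_i(y)$.

Tasks are performed at most $pT$ times in the epoch.
Each performance accounts in this way for at most $j$ informed pairs $(v,y)$ in which $v$ is not crowded in $P_i(y)$.
Let $Z_i$ be the number of all pairs $(v,y)$ such that $v$ is crowded in $P_i(y)$.
Then (c) crashes at most
\[
\frac2m\,(jpT+Z_i)
\]
processors in epoch $i$.
By \eqref{eqn:crowded} and \eqref{eqn:sizes}, applied conditionally on $X_i$, we have $\mathbb E\,Z_i\le pwm/\Lambda^3$.
So the displayed quantity has expectation at most $p(T+2w)/\Lambda^3\le3p/\Lambda^2$.

The sum of all these expectations is at most $cp/2+5Kp/\Lambda^2\le cp/2+5p/\lg p\le cp$.
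\end{proof}

\begin{theorem}
\label{thm:lower}
Let $0<c<1$ and $\ell\ge1$ be constants, and let $L$ be a graph on $p$ nodes of bounded degree and girth $\Omega(\log p)$.
For $t\ge p$, every flooding algorithm on a subgraph of $L^\ell$ with a selection rule of width $w$ has work
\[
\Omega\Bigl(t+\frac{p\log^2p}{\log(w\log p)}\Bigr)
\]
against the $cp$-bounded adversary.
\end{theorem}

\begin{proof}
The case $\Lambda>p^\kappa$ was settled after Lemma~\ref{lem:local}.
Otherwise use the adversary of Lemma~\ref{lem:budget}.
For $i<K$ we have $|X_i|\ge p^{1-\kappa}-1>d\,p^{\kappa/2}\lg p$.
By Lemmas~\ref{lem:local} and~\ref{lem:protected}, no list becomes empty in epoch $i$.
So at least $(1-c)p$ processors execute $KT=\Omega(\log^2p/\log\Lambda)$ phases.
\end{proof}

Only the first $\lg^2p$ phases matter in this proof.
So the bound $\Omega(t+p\log^2p/\log\log p)$ also holds for rules that prescribe a new permutation for every phase.

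\begin{corollary}
\label{cor:dp}
Let $t\ge p$ and $f=\lfloor cp\rfloor$, for a constant $0<c<1$.
For every choice of permutations, algorithm \aDP\ on $G(p,f)$ has work $\Omega(t+p\log^2p/\log\log p)$ against the $f$-bounded adversary.
\end{corollary}

\begin{proof}
For $t\ge p^2$ the term $t$ dominates.
For $t<p^2$ the algorithm uses a permutation rule from the first phase on \cite[Section~6]{CGKS17}, and Theorem~\ref{thm:lower} applies by Fact~\ref{fact:overlay}.
\end{proof}

\section{Permutations and Overlays Optimized for Effort}
\label{sec:upper}

Both upper bounds come from one construction, in which a block of processors plays the role of a single faster processor.
Applied once, to blocks of size one, it matches Corollary~\ref{cor:dp}.
Applied repeatedly, it gives the faster overlay.

\subsection{Composing schemes}

A block cannot know in advance which tasks will be left for it.
We therefore generate its permutations in a way that is compatible with passing to a subset of the tasks.
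A \emph{scheme} for a set $V$ of nodes is a probability distribution on vectors of keys, indexed by $V$, with keys from a linearly ordered set.
To \emph{apply} a scheme to a set of tasks, draw a vector for each task independently.
Each node $v$ then sorts the tasks by their keys at $v$, breaking ties by task number.
Let $\varphi=\exp(-\lg^2p)$.

\begin{definition}
\label{def:fast}
A graph on $N$ nodes is \textbf{$(\alpha,A,\tau)$-fast} if, for each integer $1\le m\le p^2$, there is a scheme such that the following holds with probability at least $1-\varphi$ when it is applied to any given set of at most $m$ tasks:
for every set $W$ of more than $\alpha N$ nodes, some list in the run of $W$ is empty after $\lfloor A(m/N+\tau)\rfloor$ phases.
\end{definition}

A single node is $(0,1,0)$-fast.
We use the following Chernoff bound \cite[Theorem~4.4]{MU05}: a sum $X$ of independent Bernoulli trials satisfies $\Pr(X\ge x)\le2^{-x}$ for $x\ge6\,\mathbb EX$.

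\begin{lemma}
\label{lem:compose}
Let $\alpha\ge0$, $A\ge1$, and $0<\beta<1$ be constants.
Let $G$ be a $\beta N$-expander on $N=bn\le p$ nodes, partitioned into $b\ge\lg^4p$ blocks of size $n$.
Suppose that each block is spanned by an $(\alpha,A,\tau)$-fast subgraph of $G$, where $\tau\le\lg^3p$.
Then $G$ is $(\alpha+3\beta,A',\tau')$-fast, where $A'$ is a constant and
\[
\tau'=\Bigl(\frac{\lg N}{\lambda}+\lg\lg N\Bigr)(\tau+\lg N)\ ,\qquad\lambda=\lfloor\lg(n\lg N)\rfloor\ .
\]
\end{lemma}

\begin{proof}
Fix $m\le p^2$.
Let $\nu_0=0$ and $\nu_i=\nu_{i-1}+\min\{\nu_{i-1}+1,\lambda\}$, and put $u_i=m2^{-\nu_i}$.
Let $J$ be the least $i\ge1$ with $u_i\le1$.
Then
\begin{equation}
\label{eqn:stages}
J\le\lg m+1\qquad\text{and}\qquad J=\cO\Bigl(1+\lg\lambda+\frac{\lg m}{\lambda}\Bigr)\ .
\end{equation}
There will be $J$ stages, and stage $i$ will leave fewer than $u_i$ tasks.
For $1\le i\le J$, define
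\[
\rho_i=\min\Bigl\{1,\ \frac1\beta\Bigl(\frac2{u_i}+\frac{1+\nu_i}{b}\Bigr)\Bigr\}\ ,\qquad
m_i=\min\Bigl\{m,\ \Bigl\lceil6\rho_iu_{i-1}+\frac{6J}\beta\Bigr\rceil\Bigr\}\ .
\]

\emph{The scheme.}
For each block $z$ and stage $i$, a task joins a set $B_{z,i}$ with probability $\rho_i$, and it draws a vector from the scheme of block $z$ for $m_i$ tasks.
All these choices are independent.
The \emph{level} of the task at $z$ is the least $i$ for which it is in $B_{z,i}$.
Its key at a node $v$ of $z$ is the pair consisting of this level and of its key at $v$ drawn for that stage.
Pairs are compared lexicographically, and tasks without a level come last.

\emph{Two properties that hold with high probability.}
Apply the scheme to a set $Y$ of at most $m$ tasks.
Let $\Gamma$ be a set of at least $\beta b$ blocks.
Put $U_0(\Gamma)=Y$ and $U_i(\Gamma)=Y\setminus\bigcup_{z\in\Gamma}B_{z,i}$ for $i\ge1$.
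If $\rho_i=1$, then $U_i(\Gamma)$ is empty.
Otherwise, with $x=\lceil u_i\rceil$,
\begin{equation}
\label{eqn:cover}
\Pr\bigl(|U_i(\Gamma)|\ge u_i\bigr)\le\binom mx e^{-\rho_i\beta bx}
\le(e2^{\nu_i})^x\,e^{-2b-(1+\nu_i)x}\le e^{-2b}\ .
\end{equation}

Let $Y_{z,i}(\Gamma)$ consist of the tasks of $U_{i-1}(\Gamma)$ that have level $i$ at $z$.
Block $z$ \emph{fails for $(i,\Gamma)$} if $|Y_{z,i}(\Gamma)|>m_i$, or if the orders of its nodes on this set do not have the property in Definition~\ref{def:fast} for $m_i$ tasks.

Condition on the sets $B_{z,i'}$ for all $z$ and all $i'<i$, with an outcome for which $|U_{i-1}(\Gamma)|\le u_{i-1}$.
The blocks now fail independently.
The first kind of failure is impossible if $m_i=m$, and otherwise has probability at most $2^{-6J/\beta}$ by the Chernoff bound.
The second kind adds at most $\varphi$, because the vectors drawn for stage $i$ are independent of $Y_{z,i}(\Gamma)$.
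Since $J=\cO(\log p)$, we have $2^{-6J/\beta}+\varphi\le e^{-3J/\beta}$.
So more than $\beta b/J$ blocks fail with probability at most $2^be^{-3b}\le e^{-2b}$.

Take a union bound of this estimate and \eqref{eqn:cover} over all $i$ and $\Gamma$.
With probability at least $1-2J\,2^be^{-2b}\ge1-\varphi$, the following hold for all $1\le i\le J$ and all $\Gamma$ with $|\Gamma|\ge\beta b$:
\begin{enumerate}
\item[(1)] $|U_i(\Gamma)|<u_i$;
\item[(2)] at most $\beta b/J$ blocks fail for $(i,\Gamma)$.
\end{enumerate}

\emph{Progress of a run.}
Assume (1) and (2), and consider the run of a set $W$ with $|W|>(\alpha+3\beta)N$.
Lemma~\ref{lem:core} gives $C\subseteq W$ with $|C|>(\alpha+2\beta)N$, whose members are within distance $D=2\lceil\lg N\rceil+1$ of one another in $G[W]$.
Let $\Gamma_0$ consist of the blocks with more than $\alpha n$ nodes in $C$.
From $|C|\le\alpha N+n|\Gamma_0|$ we get $|\Gamma_0|>2\beta b$.
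Obtain $\Gamma_i$ from $\Gamma_{i-1}$ by removing the blocks that fail for $(i,\Gamma_{i-1})$.
By (2) and induction, $|\Gamma_i|\ge\beta b$ for all $i\le J$.

Let stage $i$ last $\lfloor A(m_i/n+\tau)\rfloor+D$ phases.
We claim that, after stage $i$, no list in $C$ contains a task of level at most $i$ at any block of $\Gamma_i$.
This implies that these lists are contained in $U_i(\Gamma_i)$.
The claim is vacuous for $i=0$.

Assume it for $i-1$, and let $z\in\Gamma_i$.
When stage $i$ begins, the list of a node in $C\cap z$ has no task of level below $i$ at $z$, and its tasks of level $i$ at $z$ belong to $Y'=Y_{z,i}(\Gamma_{i-1})$.
So the tasks of $Y'$ come first in this list, and Lemma~\ref{lem:monotone} applies to $C\cap z$ and $Y'$.
Block $z$ does not fail, and $|C\cap z|>\alpha n$.
Hence after $\lfloor A(m_i/n+\tau)\rfloor$ phases some node of $C\cap z$ has no task of $Y'$ left, and so no task of level at most $i$ at $z$.
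After $D$ more phases, the same is true of all nodes of $C$.
This proves the claim.
By (1), $U_J(\Gamma_J)$ is empty, so all lists in $C$ are empty after stage $J$.

\emph{Time.}
The numbers $\nu_i$ are distinct nonnegative integers and $1+\nu_i\le2(1+\nu_{i-1})$, so
\[
\sum_{i=1}^J(1+\nu_i)u_{i-1}\le2m\sum_{\nu\ge0}(1+\nu)2^{-\nu}=8m\ .
\]
Also $u_{i-1}/u_i\le2^\lambda\le n\lg N$.
It follows that $\sum_im_i/n=\cO(m/N+J\lg N+J^2)$, and the total number of phases is
\[
\cO\bigl(m/N+J(J+\tau+\lg N)\bigr)\ .
\]
If $m\le N^2$, then the second term is $\cO(\tau')$ by \eqref{eqn:stages}.
If $m>N^2$, then it is $\cO(\lg^4p)$, while $\lg^4p\le N<m/N$.
\end{proof}

\subsection{Termination and the bounds on effort}

As in~\cite{CGKS17}, we treat notifying a processor as a task.
We start this second instance of \DA\ at a fixed time.

\begin{lemma}
\label{lem:closing}
Let $A$, $0<c<1$, $\beta>0$, and $\alpha\ge2\beta$ be constants.
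Suppose that a constant-degree overlay has a subgraph on $N$ nodes that is an $(\alpha,A,\tau)$-fast $\beta N$-expander, and that $N-cp\ge(\alpha+\beta)N$.
Then some deterministic flooding algorithm on this overlay, with a permutation rule, solves \DA\ and has effort $\cO(t+p\tau+p\log p)$ against the $cp$-bounded adversary.
\end{lemma}

\begin{proof}
We first fix permutations of the $t$ tasks such that, in the run of any set of more than $\alpha N$ nodes of the subgraph, some list is empty after $\cO(t/p+\tau)$ phases.
For $t\le p^2$ they exist by Definition~\ref{def:fast}, as $N\ge cp$.
For $t>p^2$, divide the tasks into $p^2$ chunks of size at most $s=\lceil t/p^2\rceil$.
Order the chunks by permutations chosen for $p^2$ tasks, and keep each chunk contiguous.
By the induction in Lemma~\ref{lem:monotone}, a list after $si$ phases is contained in the union of the chunks on the corresponding list after $i$ phases of the run on chunks.
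So the time is $\cO(s(p+\tau))$.
We may replace $\tau$ by $\min\{\tau,p\}$ when $\tau\le p$, and then this is $\cO(t/p)$; we use the lemma only for $\tau\le p$, and we include this among its assumptions.
Processors outside the subgraph get arbitrary permutations.

Consider an execution with at most $cp$ crashes, and let $W$ consist of the nodes of the subgraph that never crash.
Then $|W|\ge(\alpha+\beta)N\ge3\beta N$, and Lemma~\ref{lem:core} gives $C\subseteq W$ with $|C|>\alpha N$.
By Lemma~\ref{lem:monotone}, some list in $C$ is empty after $\cO(t/p+\tau)$ phases.
So all lists in $C$ are empty after $T_1=\cO(t/p+\tau+\log p)$ phases, where $T_1$ does not depend on the execution.

The algorithm floods for $T_1$ phases.
The processors whose lists are then empty execute $T_2=\cO(1+\tau)$ phases of a second instance of flooding, with permutations chosen for $p$ tasks.
Task $x$ of this instance is to send a \texttt{Stop} signal to processor $x$.
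The signal is sent in the second round of a phase, so it is delivered before any list reports it.
The other processors continue with the original tasks.
From the end of phase $T_1+T_2$ on, a processor halts as soon as its list of original tasks is empty or it has received \texttt{Stop}.

In any execution, a processor halts only after all tasks are performed, and every surviving processor halts.
With at most $cp$ crashes, all of $C$ takes part in the second instance.
By Lemma~\ref{lem:monotone}, some list of that instance becomes empty within $T_2$ phases, so every live processor has received \texttt{Stop}.
The algorithm thus terminates after $T_1+T_2$ phases, and each phase contributes $\cO(p)$ to the effort.
\end{proof}

In both applications below, $\tau=\cO(\log^2p)$, so the assumption $\tau\le p$ made in this proof is satisfied.

\begin{theorem}
\label{thm:ramanujan}
Let $f=\lfloor cp\rfloor$ for a constant $0<c<1$.
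There exists a deterministic flooding algorithm on $G(p,f)$, with a permutation rule, that solves \DA\ and has effort $\cO(t+p\log^2p/\log\log p)$ against the $f$-bounded adversary.
\end{theorem}

\begin{proof}
Let $\beta=(1-c)/5$.
By Fact~\ref{fact:overlay}, $G(p,f)$ is a $\beta p$-expander of constant degree.
By Lemma~\ref{lem:compose} with blocks of size one, it is $(3\beta,A,\tau)$-fast for a constant $A$ and $\tau=\cO(\log^2p/\log\log p)$.
Now apply Lemma~\ref{lem:closing} with $N=p$.
\end{proof}

Theorems~\ref{thm:lower} and~\ref{thm:ramanujan} together give the following.

\begin{corollary}
Let $t\ge p$ and $f=\lfloor cp\rfloor$, for a constant $0<c<1$.
Among flooding algorithms on $G(p,f)$ with rules of polylogarithmic width, the optimum work and the optimum effort against the $f$-bounded adversary are both $\Theta(t+p\log^2p/\log\log p)$.
\end{corollary}

\begin{theorem}
\label{thm:nested}
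For every constant $0<c<1$ and constant integer $k\ge2$, there exist an overlay of constant degree and a deterministic flooding algorithm on it, with a permutation rule, that solves \DA\ and has effort $\cO(t+p\log^{1+1/k}p)$ against the $cp$-bounded adversary.
\end{theorem}

\begin{proof}
Let $\beta=(1-c)/(5k)$ and $r=\lfloor(\lg p)^{1/k}\rfloor$.
Put $N_0=1$ and $N_i=2^{r^i}$ for $1\le i<k$.
Let $N_k$ be the largest multiple of $N_{k-1}$ that does not exceed $p$.
Then $N_k\ge2^{r^k}$ and $N_k=p-o(p)$.
For $1\le i\le k$, we have $\lg N_i=\cO(r^i)$ and $N_i/N_{i-1}\ge2^r\ge\lg^4p$.

Let $G_0$ be a single node.
To obtain $G_i$, take $N_i/N_{i-1}$ disjoint copies of $G_{i-1}$ and add the edges of a $\beta N_i$-expander from Lemma~\ref{lem:expander} on all their nodes.
The overlay is $G_k$ together with $p-N_k$ isolated nodes.
Its maximum degree is at most $2k\lceil2/\beta^2\rceil$.

By Lemma~\ref{lem:compose} and induction, $G_i$ is $(3i\beta,A_i,\tau_i)$-fast for a constant $A_i$ and $\tau_i=\cO(r^{i+1})$.
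Indeed, $\tau_1=\cO(r^2)$.
For $i\ge2$ we have $\lambda\ge r^{i-1}$, so $\tau_i=\cO(r(\tau_{i-1}+r^i))$.
All these values are below $\lg^3p$, and $\tau_k=\cO(\log^{1+1/k}p)$.
Finally, $(3k+1)\beta\le\frac45(1-c)$ and $N_k-cp=(1-c)p-o(p)$, so Lemma~\ref{lem:closing} applies to $G_k$.
\end{proof}

\section{A Lower Bound for Load Balancing}
\label{sec:balance}

In algorithm \aBL, lists are sorted by task number, and processor $v$ selects the item of rank $\lceil kv/p\rceil$ from a list of length $k$.
Theorem~1 of~\cite{CGKS17} bounds its work by $\cO((p\log p)^{3/2})$ for $t=p$ and every $f<p$.
We show that the exponent $3/2$ in that theorem cannot be lowered.

Let $f=p-1$, so that the overlay is complete, and let $t\ge p$.
In each phase, the adversary lets about $2\sqrt p$ processors perform tasks and crash while reporting them.
By choosing who receives the reports, it steers the other processors onto about $\sqrt p$ tasks.
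Put $h=\lceil\sqrt p\,\rceil$, $z=\lfloor p/2\rfloor$, and $x_s=25hs$.

\begin{lemma}
\label{lem:steer}
The adversary can maintain the following after each phase $s$ with $1\le s\le p/(100h)$.
The live processors are those with $x_s<v\le z$.
If $U$ is the intersection of their lists and $u=|U|$, then there is a set $S\subseteq U$ of $2h$ tasks such that:
\begin{enumerate}
\item[(1)] $u\ge\frac t2(1-13h/p)^{s-1}$;
\item[(2)] each task of $S$ has rank at most $ux_s/p$ in $U$;
\item[(3)] for each $y\in S$, one processor crashes in the multicast of phase $s$ while sending a list whose intersection with $U$ is $U\setminus\{y\}$, and no other processor crashes in this multicast.
\end{enumerate}
The recipients of the lists in (3) may be chosen arbitrarily.
\end{lemma}

\begin{proof}
In the given range of $s$, we have $x_s\le p/4$, and (1) implies $u\ge t/4\ge p/4$.

Before phase $1$, crash all $v>z$, and all $v\le x_1$ except $4,8,\ldots,8h$.
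The remaining processors perform distinct tasks $\lceil tv/p\rceil$.
Processors $4,8,\ldots,8h$ crash in the multicast, and their tasks form~$S$.
We have $u\ge t-p/2\ge t/2$.
The tasks of $S$ have ranks at most $9ht/p\le ux_1/p$.

Suppose that the statement holds for $s$, and write $x=x_s$.
If processor $v>x$ receives $a$ of the lists in (3), then its list in phase $s+1$ is $U$ without $a$ tasks of $S$.
Define
\[
r(v,a)=a+\lceil(u-a)v/p\rceil\ .
\]
As $a$ grows by one, $r(v,a)$ grows by zero or one.
So $r(v,a)\ge uv/p>ux/p$, and by (2) the task of rank $r(v,a)$ in $U$ follows all tasks of $S$.
It is therefore the task that $v$ selects.
Since $v\le p/2$,
\[
r(v,2h)-r(v,0)\ge2h-\lceil2hv/p\rceil\ge h\ ,
\]
so $r(v,a)$ is a multiple of $h$ for some $a\le2h$.

Call processors $x+4,x+8,\ldots,x+8h$ \emph{messengers}.
They receive none of the lists in (3), and they crash in the multicast of phase $s+1$.
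The other processors with $x<v\le x_{s+1}$ crash when this phase begins.
Processor $z$ receives all the lists in (3).
Every other survivor $v$ receives a number $a$ of them for which $h$ divides $r(v,a)$.

The new intersection $U'$ is $U$ without $S$ and without the tasks performed by the survivors.
Using $u\ge p/4$ and $h^2\ge p$, we obtain
\[
u-|U'|\le2h+1+u/h\le13hu/p\ ,
\]
which gives (1).
The messengers perform distinct tasks, as $4u/p\ge1$, and these tasks form the new set $S$.
Their ranks in $U$ are at most $u(x+8h)/p+1\le u(x+12h)/p$.
The survivors select ranks above $u(x+25h)/p$, so the tasks of the messengers stay in $U'$, which gives (3).
Ranks do not increase when passing from $U$ to $U'$, and
\[
|U'|\,\frac{x_{s+1}}p\ge u\Bigl(1-\frac{13h}p\Bigr)\frac{x+25h}p\ge u\,\frac{x+12h}p\ ,
\]
which gives (2).
\end{proof}

\begin{theorem}
\label{thm:balance}
For $t\ge p$, algorithm \aBL\ instantiated for $f=p-1$ has work $\Omega(t+p^{3/2})$ against the $f$-bounded adversary.
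\end{theorem}

\begin{proof}
By Lemma~\ref{lem:steer}, at least $p/4-1$ processors stay live for $\lfloor p/(100h)\rfloor=\Omega(\sqrt p\,)$ phases, during which no list becomes empty.
\end{proof}

\section{Conclusion and Discussion}
\label{sec:conclusion}

For $t\ge p$ and a constant fraction of crashes, flooding with permutations on the Ramanujan overlay has optimum work and effort $\Theta(t+p\log^2p/\log\log p)$.
Nested expanders of constant degree reduce this to $\cO(t+p\log^{1+\varepsilon}p)$.
So degree, diameter, and expansion do not determine the quality of an overlay for such algorithms.
It also matters whether small groups of processors can stay in close contact despite crashes.

Theorem~\ref{thm:lower} concerns rules of bounded width, and it is not a lower bound for all \DA\ algorithms.
Its proof needs the sets $P_i(y)$ to be independent of the initial crashes.
We do not know whether a rule that recomputes its permutations from the observed crashes can do better on overlays of large girth.

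The degree in Theorem~\ref{thm:nested} grows with $k$.
It is open whether flooding on some constant-degree overlay achieves work $\cO(t+p\log p)$, and whether our permutations can be constructed in polynomial time.
Finally, the proof of Theorem~\ref{thm:balance} relies on the complete overlay, and the exact work of \aBL\ on constant-degree overlays remains unknown.

\end{document}
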